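# Extrapolating Across Tasks: Sharp Limits for Empirical Bayes and Learning Curves Under Fixed Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning systems often hold records on many tasks but only a few observations on each. Evaluating a rule that uses all of a task's data takes one more observation than the task provides, and forecasting a learning curve takes many more. We study how far data from other tasks can replace these missing observations. There are $K$ tasks from an arbitrary population, each with exactly $n$ observations on an alphabet of size $d$. We show that every bounded performance measure can be extrapolated by a number of observations of order
$$n\left(\sqrt{\ell/d}+\ell/d\right),\qquad \ell=\min\{\log K,\ n^2/(n+d)\}.$$
This is optimal up to universal constants whenever $n\ge d$ or $\log K\le n^2/d$. As a consequence, the irreducible regret of multinomial empirical Bayes is exponentially small in $n^2/(n+d)$, for every bounded loss. It can be constant when $n$ is of order $d^{1/4}$. With polynomially many tasks, $d^{1/2+o(1)}$ observations per task are necessary and sufficient for choosing consistently between two rules that use all the data.

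## 1. Introduction

Platforms that serve many users, clinics, or markets must learn a separate decision for each one. Every such task supplies little data, but the tasks are numerous, so the platform can use them to decide how to learn. It may tune a pooling rule, fit a prior, or forecast the value of collecting more observations per task. Each of these choices depends on how a learning rule performs at a sample size that the records cannot test directly.

The difficulty appears even if no further data will be collected. A rule trained on all $n$ observations of a task is scored on observation $n+1$, which is never seen. Robbins (1956) noticed this in binomial empirical Bayes, where even infinitely many tasks do not determine the Bayes rule. The usual remedies change the problem, either by holding out an observation or by assuming that sample sizes are Poisson.

We keep the sample size fixed and ask: *from $K$ tasks with $n$ observations each, up to what sample size can the performance of an arbitrary learning rule be estimated?* Observations take $d$ possible values, and neither the rule nor the population of tasks is restricted. We call the largest feasible number of additional observations the *extrapolation horizon*.

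Earlier work covers two edges of this problem. Sample amplification extends a single dataset by order $n/\sqrt d$ observations, but gains nothing from having many tasks (Axelrod et al. 2020). For binary data, the exact law of $n$ observations nearly determines the law of roughly $n^2$ observations (Bogdanov et al. 2019). That argument uses polynomials in one variable and gives no dependence on $d$. To our knowledge, the joint dependence on $n$, $d$, and $K$ was unknown, as was the size of Robbins's obstruction on a large alphabet.

Our main estimator shrinks each task's distribution toward an anchor built from part of its sample. Draws from the anchor cost no data, so performance can be simulated when the shrinkage weight is large enough. We then extrapolate to weight zero. The extrapolation is accurate because, for complex weights, the first-order effect of shrinkage on total mass cancels and the remainder depends only on $d$. A second estimator covers horizons much longer than $n$.

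Our contributions are threefold. First, we give estimators that improve the amplification horizon $n/\sqrt d$ to as much as its square, $n^2/d$. Second, we prove matching lower bounds for all estimators whenever $n\ge d$ or $\log K\le n^2/d$. The total attainable sample size is determined up to constants for all $n$, $d$, and large enough $K$. Third, we derive upper and lower regret bounds for empirical Bayes and model selection with fixed sample sizes.

Section 2 reviews related work. Section 3 states the model, and Section 4 defines the estimators. Section 5 gives the finite-sample results, Section 6 applies them to decisions, and Section 7 concludes. Proofs are in the appendices.

## 2. Literature Review

The problem connects work on pooling across tasks with work on extrapolation in the sample size.

**Empirical Bayes with few observations per task.** Gupta and Kallus (2022) tune data pooling by a modified leave-one-out criterion, whose unbiasedness relies on Poisson sample sizes. Ignatiadis et al. (2023) allow fixed sample sizes by holding out one replicate. Li and Yang (2026) study the identification floor for binary labels and obtain exponentially small bounds on it. We treat all alphabets and all bounded losses, and show that the floor need not be small when the alphabet is large.

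**Extrapolation and populations of distributions.** Axelrod et al. (2020, 2024) identify $n/\sqrt d$ as the optimal gain when a longer sample must actually be generated. Bogdanov et al. (2019) show that symmetric laws on long bit strings that agree on $n$ coordinates are within $O(N^{3/2})\exp(-\Omega(n^2/N))$ on $N$ coordinates. Tian et al. (2017) and Vinayak et al. (2019) recover a population of coin biases at resolution $1/n$ or $1/\sqrt{n\log K}$, depending on the regime. These resolutions agree with our horizon at $d=2$. Li et al. (2015) recover mixtures over larger alphabets in transportation distance. Orlitsky et al. (2016) find the optimal range of extrapolation for one statistic, the number of distinct symbols.

**Methodological background.** Mixing resampled observations into the rest of the sample is the amplification device of Axelrod et al. (2020). Adding noise and extrapolating it away is the principle of SIMEX (Cook and Stefanski 1994). Our contribution to this construction is the bound at complex weights, which permits extrapolation of high order. The long-range estimator uses a de la Vallée Poussin kernel and the known growth bound for polynomials on a simplex (Baran 1988), which we rederive. The lower bounds build on moment matching, coset coding (Ozarow and Wyner 1984), and secret sharing (Shamir 1979).

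## 3. Multi-Task Evaluation Under Fixed Sample Sizes

### 3.1 Tasks and Performance Measures

Let $d\ge2$, and let $\Delta_d$ be the set of distributions on $[d]$. Tasks $p_1,\dots,p_K$ are drawn independently from an unknown distribution $G$ on $\Delta_d$. From task $k$ we observe $X_k\sim p_k^{\otimes n}$. Write
$$M_n(G):=\int p^{\otimes n}\,dG(p)$$
for the law of $X_k$. The case $K=\infty$ means that $M_n(G)$ is known.

A *performance measure* of length $N=n+m$ is a known function $f:[d]^N\to[0,1]$. Its value on a task and on the population is
$$F(p):=\sum_{x\in[d]^N}f(x)\prod_{j=1}^Np(x_j),\qquad F(G):=\int F\,dG.$$
The leading example is the loss on the last observation of a rule trained on the first $N-1$. Then $F(G)$ is a point on the rule's learning curve.

### 3.2 The Extrapolation Horizon

The minimax error and the horizon are
$$\mathcal E(n,N,d,K):=\sup_f\,\inf_{\widehat F}\,\sup_G\ \mathbb E|\widehat F-F(G)|,$$
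$$m^\star:=\max\{m\ge0:\ \mathcal E(n,n+m,d,K)\le1/4\}.$$
The estimator may depend on $f$ in any way. The error is nondecreasing in $N$, because $f$ may ignore observations. For $K\ge4$, the sample average shows that $m=0$ is feasible.

Constants $c$ and $C$ are positive and universal, and may change between occurrences. For a polynomial $P$, we write $\|P\|:=\max_{\Delta_d}|P|$.

## 4. Shrinkage and Polynomial Estimators

Call $g:[d]^n\to\mathbb R$ a *$(b,B)$-surrogate* for $f$ if
$$\sup_{p\in\Delta_d}\big|\mathbb E_{p^{\otimes n}}g-F(p)\big|\le b,\qquad \|g\|_\infty\le B.$$
Averaging a surrogate over the tasks gives
$$\mathbb E\Big|\frac1K\sum_kg(X_k)-F(G)\Big|\le b+\frac B{\sqrt K}.\tag{1}$$
Many tasks therefore allow large signed values of $g$, which we use to cancel bias.

### 4.1 Shrinkage Toward a Held-Out Anchor

Fix one task. Let $h=\lceil n/2\rceil$ and $H=N-h$. The anchor $\widehat p$ is the empirical distribution of the first $h$ observations. For a weight $t$, set
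$$p_t:=(1-t)p+t\widehat p.$$

For $t\in[0,1]$, build a sequence of length $N$ as follows. Keep the first $h$ observations, and fill $H$ further positions independently. With probability $t$, a position receives a draw from $\widehat p$. Otherwise it receives the next unused observation. The construction succeeds exactly when at least $m$ positions use the anchor. Let $g_t$ be the conditional expectation, given the data, of $f$ at this sequence, with value zero on failure.

We combine $J$ weights. For a parameter $A\ge1$, put
$$t_i:=\frac{64(m+AJ)}n\Big(1+\frac iJ\Big),\qquad a_i:=\prod_{j\ne i}\frac{t_j}{t_j-t_i},\qquad g^{\rm shr}:=\sum_ia_i\,g_{t_i},\tag{2}$$
where $i,j\in\{0,\dots,J-1\}$. The coefficients $a_i$ extrapolate a polynomial from the points $t_i$ to zero.

### 4.2 Low-Degree Polynomial Estimation

When $N$ is much larger than $n$, almost every position would need the anchor. In that range we approximate $F$ by a polynomial $P$ of degree below $n$. Every such polynomial has a symmetric unbiased estimator from $n$ observations, and we use that estimator as the surrogate.

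## 5. Finite-Sample Guarantees for Extrapolation

### 5.1 Short Horizons

With unlimited data, the construction of Section 4.1 would have mean
$$\varphi(t):=\mathbb E\sum_{z\in[d]^H}f(X_{1:h},z)\prod_{j=1}^Hp_t(z_j).$$
This is a polynomial in $t$, and $\varphi(0)=F(p)$. It satisfies $|\varphi(t)|\le\mathbb E\|p_t\|_1^H$ for complex $t$. The next lemma controls the right-hand side.

**Lemma 1.** *If $H\le2h$, then for every $p\in\Delta_d$ and every complex $t$ with $|t|\le1/128$,*
$$\mathbb E\|p_t\|_1^H\le\exp(C_0d|t|^2),\qquad C_0:=4e^5.$$

The triangle inequality would give only $\exp(2H|t|)$. Lemma 1 removes the sample size from the exponent and makes it quadratic in the weight. Hence $\varphi$ varies on the scale $1/\sqrt d$, while the missing observations require a weight of order $m/n$.

**Proposition 1.** *For each $A\ge1$ there is $c_A\in(0,1/2]$ with the following property. If the integers $m,J\ge1$ satisfy*
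$$m+J\le c_A\,n\min\{1,\sqrt{J/d}\},$$
*then $g^{\rm shr}$ is a $(2e^{-AJ},8^J)$-surrogate.*

By (1), we can afford $J$ of order $\log K$. This gains a factor $\sqrt{\log K}$ over amplification, until $J$ reaches order $\min\{d,n^2/d\}$.

### 5.2 Long Horizons

The polynomial estimator requires a good approximation whose unbiased estimator is not too large. The next two lemmas supply these properties.

**Lemma 2.** *Let $k\ge1$ and $r\ge d$ be integers with $(k+1)^2\ge81Nr$. There is a polynomial $P$ of degree at most $3k/2$ with $\|P\|\le2^{d/2}$ and $\|P-F\|\le4e^{-r/2}$.*

**Lemma 3.** *Let $n\ge8$, and let $P$ have degree $s\le n/12$. There is $g:[d]^n\to\mathbb R$ with $\mathbb E_{p^{\otimes n}}g=P(p)$ on $\Delta_d$ and*
$$\|g\|_\infty\le(2e)^de^{3s^2/n}\|P\|.$$

In both lemmas the alphabet costs a factor $C^d$. A factor $n^{O(d)}$ would lose a logarithm in the horizon.

**Proposition 2.** *If $0<\lambda\le n/324$ and $n\le N\le n\lambda/(81d)$, then every $f$ has a $(4e^{-n\lambda/(324N)},\,e^{7\lambda})$-surrogate.*

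### 5.3 Indistinguishable Populations

Call $(G,G')$ a *hiding pair* if
$$\mathrm{TV}(M_n(G),M_n(G'))\le\frac1{10K},\qquad \mathrm{TV}(M_N(G),M_N(G'))\ge0.8.$$
The two laws of the full dataset are then within $0.1$ in total variation. Taking $f$ to be the indicator of a separating event, the two-point bound gives $\mathcal E\ge0.4\times0.9>1/4$.

**Proposition 3.** *Let $3\le K\le\infty$. There is a universal constant $C_1\ge2$ such that a hiding pair exists in each of the following cases.*

1. $C_1\big(n\sqrt{\log K/d}+\log K\big)\le N-n\le n$.
2. $N\ge C_1n\big(1+\min\{\log K,n\}/d\big)$.
3. $N=n+1$ *and* $d\ge n^2\exp(C_1\sqrt{\log K})$.
4. $N=n+1$ *and* $d\ge400n^4$.

The first two cases match the two estimators. The last two show that even one additional observation can be out of reach.

### 5.4 Main Finite-Sample Bound

Define
$$\ell:=\min\Big\{\log K,\ \frac{n^2}{n+d}\Big\},\qquad \Psi:=n\Big(\sqrt{\frac\ell d}+\frac\ell d\Big).$$

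**Theorem 1.** *There are universal constants $c,C>0$ and $K_0\ge4096$ such that, for all $n\ge1$, $d\ge2$, and $K_0\le K\le\infty$,*
$$\lfloor c\Psi\rfloor\ \le\ m^\star\ \le\ C\big(\Psi+\min\{\log K,n\}\big).$$
*If $n\ge d$ or $\log K\le n^2/d$, then $1+m^\star\asymp1+\Psi$. In all cases,*
$$n+m^\star\asymp n+\frac{n\min\{\log K,n\}}d.$$

The theorem gives three sharp regimes.

| Regime | Order of $1+m^\star$ |
|---|---|
| $\log K\le\min\{d,\ n^2/d\}$ | $n\sqrt{\log K/d}$ |
| $d\le\log K\le n$ | $n\log K/d$ |
| $d\le n\le\log K$ | $n^2/d$ |

In the first two, additional tasks lengthen the horizon. In the third, the limit comes from identification and more tasks do not help. For $K=\infty$, the law of $n$ observations determines every performance measure, to constant accuracy, up to a length of exact order $n+n^2/d$.

## 6. Implications for Empirical Bayes and Model Selection

We now take $N=n+1$. Fix a finite action set $\mathcal A$ and a loss $\mathcal L:\mathcal A\times[d]\to[0,1]$. A rule $\delta:[d]^n\to\mathcal A$ uses all of a task's observations. Its average cost on the observed tasks is
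$$Z(\delta):=\frac1K\sum_{k=1}^K\sum_xp_k(x)\,\mathcal L(\delta(X_k),x).$$
Its performance measure is $f_\delta(x)=\mathcal L(\delta(x_{1:n}),x_{n+1})$. Given a class $\mathcal D$ of rules, let $\widehat\delta$ minimize the average over tasks of the surrogate (2) for $f_\delta$.

**Proposition 4.** *Let $A\ge1$ and let $J$ be an integer with $1\le J\le c_A^2n^2/(4(n+d))$. For arbitrary fixed tasks $p_1,\dots,p_K$,*
$$\mathbb E\Big[Z(\widehat\delta)-\min_{\delta\in\mathcal D}Z(\delta)\Big]\le4e^{-AJ}+4\cdot8^J\sqrt{\frac{\log(2|\mathcal D|)}K}.$$
*Consequently, there is a procedure whose regret against the Bayes rule is at most $C\exp(-cn^2/(n+d))$ in the limit $K\to\infty$, uniformly in $G$.*

Robbins's obstruction thus becomes negligible once $n\gg\sqrt d$, long before an individual task can be learned. The choice $J=\lceil\log K/(2A)\rceil$ also gives a nearly parametric rate. For each $\eta>0$, the regret is $O_\eta\big(K^{-1/2+\eta}\sqrt{\log(2|\mathcal D|)}\big)$ whenever $n^2/(n+d)\ge C_\eta\log K$.

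**Proposition 5.**

1. *If $K_0\le K<\infty$ and $d\ge n^2\exp(C_1\sqrt{\log K})$, there are a loss and two rules such that every method of selecting between them has expected regret at least $1/4$ for some $G$.*
2. *If $d\ge400n^4$, there is a classification problem in which, for every finite $K$, every procedure has regret at least $3/4$ against the Bayes rule for some $G$.*

Suppose that $K$ grows polynomially in $d$, and fix $\eta>0$. Selection between two rules has nearly parametric regret when $n\ge d^{1/2+\eta}$, and can have constant regret when $n\le d^{1/2-\eta}$.

## 7. Conclusion

Data from many tasks can replace observations that no single task contains. We have determined the total sample size that can be reached, up to constants, and the number of additional observations whenever $n\ge d$ or $\log K\le n^2/d$.

The bounds on the additional observations do not match when $n\ll d$ and $\log K\gg n^2/d$. In particular, with infinitely many tasks, we locate the sample size at which the empirical Bayes floor vanishes only between orders $d^{1/4}$ and $d^{1/2}$. We also make no claim about the running time of the long-range estimator.

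## Appendix A. Analysis of the Shrinkage Estimator

**Proof of Lemma 1.** Discard symbols of probability zero. Put $\tau=|t|$, $r_x=hp(x)$, and $Y_x=h\widehat p(x)-r_x$. For $a>0$ and complex $z$,
$$|a+z|\le a+\operatorname{Re}z+\min\{|z|^2/(2a),\ 2|z|\}.$$
The two bounds follow from $2a|a+z|\le a^2+|a+z|^2$ and from the triangle inequality. Apply this with $a=r_x/h$ and $z=tY_x/h$. The linear terms sum to zero, so $H\le2h$ gives
$$\|p_t\|_1^H\le\exp\Big(\sum_xW_x\Big),\qquad W_x:=\min\{\tau^2Y_x^2/r_x,\ 4\tau|Y_x|\}.$$

Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). For nonnegative functions of separate counts that are all nondecreasing, or all nonincreasing, the expected product is therefore at most the product of the expectations. Split $W_x$ according to the sign of $Y_x$, apply Cauchy–Schwarz, and use this property on each factor. We obtain
$$\mathbb E\|p_t\|_1^H\le\prod_x\mathbb Ee^{2W_x}\le\prod_x\Big(1+2\tau^2\,\mathbb E\big[(Y_x^2/r_x)e^{2W_x}\big]\Big).$$
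It suffices to bound the last expectation by $2e^5$. Drop the subscript.

If $r\le1$, use $2W\le|Y|$ and
$$y^2e^{|y|}\le2y^2\cosh y\le2(\cosh2y-1),$$
where the second inequality follows by comparing power series. The binomial moment generating function gives $\mathbb Ee^{\pm2Y}\le e^{5r}$. The expectation is thus at most $2(e^{5r}-1)/r\le2e^5$.

If $r>1$, let $U=\min\{Y^2/r,|Y|\}$. Bernstein's inequality gives $\Pr(U\ge u)\le2e^{-u/4}$, so $\mathbb Ee^{U/8}\le3$. Also $4W\le16\tau U\le U/8$ and $\mathbb EY^4\le r+3r^2\le4r^2$. By Cauchy–Schwarz, the expectation is at most $\sqrt{12}$. ∎

**Proof of Proposition 1.** Put $\rho=4e^{2A}t_0$. For small enough $c_A$, the hypothesis implies
$$n/2\le H\le2h,\qquad \rho\le1/128,\qquad C_0d\rho^2\le J.$$
All the weights lie in $[t_0,2t_0]\subset[0,1]$. From (2),
$$|a_i|=\frac{(2J-1)!}{(J-1)!\,(J+i)\,i!\,(J-1-i)!}\le\binom{2J-1}J\binom{J-1}i.$$
Hence $\|g^{\rm shr}\|_\infty\le\sum_i|a_i|\le8^J$.

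At weight $t_i$, the number of positions that use the anchor is binomial with mean at least $32(m+AJ)$. By Chernoff's bound, the construction fails with probability at most $e^{-4AJ}$. Coupling it with the construction that has unlimited data gives
$$\Big|\mathbb Eg^{\rm shr}-\sum_ia_i\varphi(t_i)\Big|\le8^Je^{-4AJ}\le e^{-AJ}.$$

By the residue theorem,
$$\varphi(0)-\sum_ia_i\varphi(t_i)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{\varphi(z)}z\prod_i\frac{t_i}{t_i-z}\,dz.$$
Each factor in the product has modulus at most $2t_0/(\rho-2t_0)\le e^{-2A}$. Lemma 1 gives $|\varphi(z)|\le e^J$ on the contour. The right-hand side is therefore at most $e^{-AJ}$ in modulus. Since $\varphi(0)=F(p)$, the claim follows. ∎

## Appendix B. Analysis of the Polynomial Estimator

We use two classical facts.

* **Favard's inequality** (DeVore and Lorentz 1993, Chapter 7). For $r\ge1$, a smooth $2\pi$-periodic function $\psi$ is within $(\pi/2)\|\psi^{(r)}\|_\infty/(k+1)^r$ of a trigonometric polynomial of degree at most $k$.
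* **Reproducing kernels** (Dai and Xu 2013, Chapter 1). Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Polynomials of degree at most $j$ form a subspace of $L^2(\sigma)$ of dimension
$$D_j=\frac{2j+d-1}{(d-1)!}\prod_{i=1}^{d-2}(j+i).$$
Its reproducing kernel $R_j(y,y')$ is a polynomial of degree $j$ in $\langle y,y'\rangle$, and $R_j(y,y)=\int R_j(y,\cdot)^2d\sigma=D_j$.

**Proof of Lemma 2.** Let $\Phi(y)=F(y_1^2,\dots,y_d^2)$.

*Step 1: approximation along great circles.* For orthonormal $y,v$ and complex $\vartheta$ with imaginary part $b$,
$$|\Phi(y\cos\vartheta+v\sin\vartheta)|\le(|\cos\vartheta|^2+|\sin\vartheta|^2)^N=\cosh(2b)^N\le e^{2Nb^2}.$$
Let $\psi_y(\vartheta)$ be the average of $\Phi(y\cos\vartheta+v\sin\vartheta)$ over unit vectors $v\perp y$. This function is even and satisfies the same bound. Cauchy's estimate with radius $\sqrt{r/(4N)}$ gives $\|\psi_y^{(r)}\|_\infty\le(4eNr)^{r/2}$ on the real line.

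Since $4e/81\le e^{-2}$, Favard's inequality and symmetrization give a polynomial $T_y$ of degree at most $k$ with
$$|\psi_y(\vartheta)-T_y(\cos\vartheta)|\le2e^{-r}\quad\text{for all real }\vartheta.\tag{3}$$

*Step 2: a kernel of small norm.* Put $\kappa=R_{2k}R_k/D_k$. If $Q$ has degree at most $k$, then $R_k(y,\cdot)Q$ has degree at most $2k$. Hence $\int\kappa(y,\cdot)Q\,d\sigma=Q(y)$. By Cauchy–Schwarz,
$$\int|\kappa(y,\cdot)|\,d\sigma\le\sqrt{D_{2k}/D_k}\le2^{d/2}.$$

*Step 3: the approximation.* The function $y\mapsto\int\kappa(y,\cdot)\Phi\,d\sigma$ is a polynomial of degree at most $3k$ that is even in each coordinate. It therefore equals $P(y_1^2,\dots,y_d^2)$, where $\deg P\le3k/2$ and $\|P\|\le2^{d/2}$.

Because $\kappa$ depends only on $\langle y,y'\rangle$, we may replace $\Phi(y')$ in the integral by $\psi_y(\arccos\langle y,y'\rangle)$. The kernel reproduces $T_y(\langle y,\cdot\rangle)$, and $\psi_y(0)=\Phi(y)$. By (3),
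$$\|P-F\|\le2(1+2^{d/2})e^{-r}\le4e^{-r/2}.\qquad∎$$

**Proof of Lemma 3.** Write $S(z)=\sum_xz_x$. Define $g$ on count vectors $\alpha$ by
$$\widetilde P(z):=S(z)^nP(z/S(z))=\sum_{|\alpha|=n}g(\alpha)\binom n\alpha z^\alpha.$$
Applied to the counts of the sample, $g$ is unbiased for $P$.

Fix $\alpha$ and let $\pi_j$ be the multinomial mass function with $j$ trials and probabilities $\alpha/n$. Take $z_x=(\alpha_x/n)e^{\mathrm i\omega_x}$, with independent uniform phases $\omega_x$. Fourier inversion gives
$$|g(\alpha)|\,\pi_n(\alpha)\le\mathbb E|\widetilde P(z)|.\tag{4}$$

*Step 1: growth off the simplex.* If $S=0$, then $\widetilde P(z)=0$. Otherwise write $|S|=1/\cosh u$ with $u\ge0$, and choose $y\in\mathbb C^d$ with $y_x^2=z_x/S$. Then $\sum y_x^2=1$ and $\sum|y_x|^2=\cosh u$. It follows that $y=y_0\cos\vartheta+v\sin\vartheta$ for real orthonormal $y_0,v$ and $\vartheta=\mathrm iu/2$.

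As a function of $\vartheta$, the value $P(y_1^2,\dots,y_d^2)$ is a trigonometric polynomial of degree at most $2s$. It is bounded by $\|P\|$ on the real line, so the maximum principle gives $|P(z/S)|\le e^{su}\|P\|$.

Let $j=\lceil n/4\rceil$, so that $n-2j\ge n/4$. Using $\log\cosh u\ge\min\{u^2,u\}/3$ and $s\le n/12$,
$$|\widetilde P(z)|\le\|P\|\,|S|^{2j}e^{su}\cosh(u)^{-n/4}\le\|P\|\,|S|^{2j}e^{3s^2/n}.\tag{5}$$

*Step 2: comparison of multinomial probabilities.* Parseval's identity gives $\mathbb E|S|^{2j}=\sum_\beta\pi_j(\beta)^2\le\max_\beta\pi_j(\beta)$. In terms of Poisson mass functions,
$$\pi_j(\beta)=\frac{\prod_x\mathrm{Poi}(\beta_x;\,j\alpha_x/n)}{\mathrm{Poi}(j;j)}.$$
We have $\mathrm{Poi}(b;\mu)\le\mu^{-1/2}$, and $\mathrm{Poi}(a;a)\ge1/(e\sqrt a)$ for integers $a\ge1$. Moreover, $\mathrm{Poi}(a;a)$ decreases in $a$. Applying these bounds to the coordinates with $\alpha_x>0$ gives
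$$\max_\beta\pi_j(\beta)\le(e\sqrt{n/j})^d\,\pi_n(\alpha)\le(2e)^d\pi_n(\alpha).$$
Together with (4) and (5), this proves the lemma. ∎

**Proof of Proposition 2.** Apply Lemma 2 with $k=\lfloor\sqrt{n\lambda}\rfloor$ and $r=\lfloor n\lambda/(81N)\rfloor\ge d$. The bias bound follows from $r\ge n\lambda/(162N)$. The degree is at most $1.5\sqrt{n\lambda}\le n/12$. Since $d\le\lambda/81$, Lemma 3 gives
$$\|g\|_\infty\le(2\sqrt2e)^de^{6.75\lambda}\le e^{7\lambda}.\qquad∎$$

## Appendix C. Construction of Hiding Pairs

This appendix proves the four parts of Proposition 3. We write $e_1$ for the first coordinate vector.

**Proof of part 1.** For large $C_1$, the hypothesis forces $d\ge6$ and $\log K\le d$. Let $L=\lfloor(d-1)/2\rfloor\ge d/3$ and $\rho=\min\{1,L/(4n)\}$. The alphabet consists of a blank and the pairs in $[L]\times\mathbb F_2$.

Given $a_1,\dots,a_L\in\mathbb F_2^r$, associate a task with each $\xi\in\mathbb F_2^r$. The task emits the blank with probability $1-\rho$. Otherwise it emits $(i,\langle a_i,\xi\rangle)$ for a uniform index $i$. Under $G_s$, the vector $\xi$ is uniform subject to $\xi_1=s$.

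Condition on the observed indices. The labels have disjoint supports under $G_0$ and $G_1$ if the observed vectors $a_i$ span a space containing $e_1$. Otherwise the labels have the same law. Hence
$$\mathrm{TV}_t:=\mathrm{TV}(M_t(G_0),M_t(G_1))=\Pr(e_1\text{ is in the span after }t\text{ draws}).$$

Let $T_k$ be the number of draws needed to see $k$ distinct indices. Then $T_k-k=\sum_{i<k}Y_i$, where the $Y_i$, $i\ge0$, are independent geometric counts of failures with success probabilities $\gamma_i=\rho(1-i/L)$.

Suppose $\mathbb ET_k\le2n$. Then $k\le2n\rho\le L/2$, so $\mathbb ET_{k+1}-\mathbb ET_k\le2/\rho$. Also $\mathbb EY_i^2\le2(1-\gamma_i)/\gamma_i^2$. The sum of these second moments is at most $4k^2/L$ if $\rho=1$, and at most $8k/\rho^2$ otherwise. In both cases,
$$\sum_{i<k}\mathbb EY_i^2\le V:=64n^2/L.$$

Put $j=\lceil\log_2(40K)\rceil$. For large $C_1$, the hypothesis gives $2(j+6)/\rho\le m/3$. Let $k$ be least with $\mathbb ET_k\ge n+m/3$, and set $r=k+j$. The bound on the increments yields $\mathbb ET_{r+5}\le n+2m/3$.

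A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum\mathbb EY_i^2))$ (Maurer 2003). This bound and Chebyshev's inequality give, for large $C_1$,
$$\Pr(T_k\le n)\le e^{-m^2/(18V)}\le\frac1{40K},\qquad \Pr(T_{r+5}>N)\le\frac{9V}{m^2}\le\frac1{32}.$$

Now draw the $a_i$ independently and uniformly. The span of fewer than $k$ of them contains $e_1$ with probability at most $2^{k-r}\le1/(40K)$. A given $r+5$ of them fail to span $\mathbb F_2^r$ with probability at most $1/32$. Therefore
$$\mathbb E\big[10K\,\mathrm{TV}_n+5(1-\mathrm{TV}_N)\big]\le\tfrac12+\tfrac5{16}<1,$$
and some choice of the vectors gives a hiding pair. ∎

**Proof of part 2.** Set
$$k=\min\{n,\lceil\log(10K)\rceil\},\quad L=\min\{k,\lfloor d/2\rfloor\},\quad \varepsilon^2=\frac k{e^3n},\quad \eta=\frac{\varepsilon L}{15k}.$$
For $v\in[-\varepsilon,\varepsilon]^L$, let $p_v(i,\pm)=(1\pm v_i)/(2L)$.

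Take a maximal $\eta\sqrt L$-separated subset of this cube in Euclidean distance. A ball of radius $\eta\sqrt L$ has volume at most $(5\eta)^L$. The subset therefore has at least
$$(6k/L)^L>\binom{k+L}L$$
points. It follows that it supports a nonzero signed measure that annihilates all polynomials in $v$ of degree at most $k$. Let $G$ and $G'$ be the normalized positive and negative parts. They have disjoint supports and equal moments through order $k$.

Write the density of $p_v$ with respect to $p_0$ as $1+\zeta_v$. Under $p_0$, the function $\zeta_v$ has mean zero and second moment at most $\varepsilon^2$. Expand $\prod_{t\le n}(1+\zeta_v(x_t))$ into orthogonal terms. Those of order at most $k$ have the same average under $G$ and $G'$. The remainder has squared $L^2(p_0^{\otimes n})$ norm at most
$$\sum_{j>k}\binom nj\varepsilon^{2j}\le\sum_{j>k}e^{-2j}\le e^{-2k}.$$
The distance at length $n$ is thus at most $e^{-k}$, and it is zero if $k=n$. In either case it is at most $1/(10K)$.

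From $N$ observations, estimate $v_i$ by $L/N$ times the difference between the counts of $(i,+)$ and $(i,-)$. Then $\mathbb E\|\widehat v-v\|_2^2\le L^2/N$. Rounding to the nearest point of the separated set fails with probability at most
$$\frac{4L}{N\eta^2}=\frac{900e^3nk}{NL}.$$
We have $k/L\le1+3k/d$ and $k\le5\min\{\log K,n\}$. For large $C_1$, the failure probability is at most $0.1$. The distance at length $N$ is then at least $0.8$. ∎

**Proof of part 3.** A random linear code reveals a little information from $n$ observations. We cancel most of it by inclusion–exclusion over subspaces.

*Step 1: a signed population.* Let $q=2^{10}$, let $j\ge1$ be an integer, and put $L=n^2q^{j+1}$. Use the alphabet $[L]\times\mathbb F_q$. Fix a function $\chi:\mathbb F_q\to\{-1,1\}$ with mean zero, and vectors $a_1,\dots,a_L\in\mathbb F_q^{n+1}$.

For a subspace $V\ni e_1$ of codimension $i$, define
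$$I_V=\{l:a_l\in V\},\qquad \mu(V)=(-1)^iq^{\binom i2},\qquad w_V=(|I_V|/L)^n.$$
Let $p_{V,\xi}$ be uniform on $\{(l,\langle a_l,\xi\rangle):l\in I_V\}$. With $\xi$ uniform on $\mathbb F_q^{n+1}$, set
$$\nu=\sum_{V\ni e_1,\ \operatorname{codim}V\le j}\mu(V)\,w_V\,\mathbb E_\xi\big[\chi(\xi_1)\,\delta_{p_{V,\xi}}\big],$$
where $\delta_p$ is a point mass and terms with empty $I_V$ are omitted. This measure has total mass zero. Put
$$B_i=\sum_{V\ni e_1,\ \operatorname{codim}V=i}|\mu(V)|w_V,\qquad B=B_1+\dots+B_j.$$
Then $\|\nu\|_1\le1+B$.

*Step 2: length $n$.* Fix indices $l_1,\dots,l_n$, and let $U$ be the span of their vectors. The mass that $M_n(\nu)$ gives to these indices with labels $y$ is
$$L^{-n}\Big[\sum_{V\supseteq U\cup\{e_1\},\ \operatorname{codim}V\le j}\mu(V)\Big]\ \mathbb E_\xi\big[\chi(\xi_1)\mathbf 1\{\langle a_{l_t},\xi\rangle=y_t\text{ for all }t\}\big].$$
The expectation vanishes unless $e_1\in U$, and its absolute values sum over $y$ to at most one.

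Suppose $e_1\in U$, and let $u=\operatorname{codim}U\ge1$. The number of subspaces of codimension $i$ containing $U$ is the Gaussian binomial coefficient $\binom ui_q$. The recurrence $\binom ui_q=q^i\binom{u-1}i_q+\binom{u-1}{i-1}_q$ makes the bracket telescope:
$$\Big|\sum_{i=0}^j(-1)^iq^{\binom i2}\binom ui_q\Big|=q^{\binom{j+1}2}\binom{u-1}j_q\le q^{\binom{j+1}2}\binom u{j+1}_q.$$
The last expression is the sum of $|\mu(V)|$ over all $V\supseteq U$ of codimension $j+1$. Summing over indices gives $\|M_n(\nu)\|_1\le B_{j+1}$.

*Step 3: length $n+1$.* Let $\beta$ be the probability that the vectors at $n+1$ uniform indices fail to span the whole space. The term of codimension zero has $\ell_1$ norm at least $1-\beta$ at this length. Hence $\|M_{n+1}(\nu)\|_1\ge1-\beta-B$.

*Step 4: choice of vectors.* Draw the $a_l$ independently and uniformly, and let $V$ have codimension $i\le j+1$. Each of $n$ uniform indices either repeats an earlier one, which has probability at most $n/L$, or carries a fresh uniform vector. Therefore
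$$\mathbb Ew_V\le(q^{-i}+n/L)^n\le e\,q^{-in}.$$
There are $\binom ni_q\le2q^{i(n-i)}$ such subspaces containing $e_1$, so $\mathbb EB_i\le6q^{-i(i+1)/2}$. Also
$$\mathbb E\beta\le\frac{n(n+1)}{2L}+\frac1{q-1}\le\frac2q.$$
Thus $\mathbb E(B+\beta)<0.01$. By Markov's inequality, some choice of vectors satisfies both $B+\beta\le0.03$ and $B_{j+1}\le18q^{-j^2/2}$.

For this choice, $0.97\le\|\nu\|_1\le1.03$. The normalized positive and negative parts of $\nu$ have distance $\|M_t(\nu)\|_1/\|\nu\|_1$ at length $t$. This is at least $0.8$ for $t=n+1$ and at most $19q^{-j^2/2}$ for $t=n$. Taking $j=\lceil C\sqrt{\log K}\rceil$ gives a hiding pair on $n^2q^{j+2}\le n^2\exp(C_1\sqrt{\log K})$ symbols. ∎

**Proof of part 4.** Choose a power of two $q\in[10n^2,20n^2]$, and use the alphabet $\mathbb F_q^2$. Under $G_s$, a task is the uniform distribution on the graph of a random polynomial of degree at most $n$. Its coefficient of $x^n$ is $s$, and its other coefficients are independent and uniform.

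The values at any $n$ distinct inputs are independent and uniform, so $M_n(G_s)$ does not depend on $s$. The values at $n+1$ distinct inputs determine $s$. An input repeats with probability at most $n(n+1)/(2q)\le0.1$. Hence $(G_0,G_1)$ is a hiding pair. ∎

## Appendix D. Proofs of the Main Bound and the Regret Bounds

**Proof of Theorem 1.** *Lower bound on the horizon.* By (1) and $K\ge4096$, it suffices to find a surrogate with $b\le1/8$ and $B\le K^{1/4}$. Let $D$ be a large universal constant.

Suppose $\ell\ge Dd$. Apply Proposition 2 with $\lambda=\ell/324$ and $N=\lfloor n\lambda/(1000d)\rfloor$. For large $D$, we have $N\ge2n$. Moreover, $b\le4e^{-6}$ and $B\le K^{1/4}$. Thus $m^\star\ge N/2\ge c\Psi$.

Next let $\gamma=\min\{1/D,\,1/9,\,c_1^2/4\}$, where $c_1$ is the constant $c_A$ for $A=1$. Suppose $3/\gamma\le\ell<Dd$, and take
$$J=\lfloor\gamma\ell\rfloor,\qquad m=\Big\lfloor\frac{c_1n}2\sqrt{J/d}\Big\rfloor.$$
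Then $3\le J\le d$. Since $\ell\le n^2/d$, we also have $J\le m$. Proposition 1 applies and gives $b\le2e^{-3}<1/8$ and $B\le K^{1/4}$. Because $\Psi\le(1+\sqrt D)n\sqrt{\ell/d}$, we obtain $m^\star\ge c\Psi$.

Finally, suppose $\ell<3/\gamma$. Taking $K_0\ge e^{3/\gamma}$ forces $\ell=n^2/(n+d)$. Then $n^2/d$ is bounded by a universal constant, and so is $\Psi\le2n^2/d$. Hence $\lfloor c\Psi\rfloor=0$ for small $c$.

*Upper bound on the horizon.* Put
$$\Lambda=\min\{\log K,n\},\qquad x=C_1\big(n\sqrt{\Lambda/d}+\Lambda\big).$$
If $x\le n$, then $\Lambda=\log K$, and part 1 of Proposition 3 gives $m^\star<\lceil x\rceil$. If $x>n$, part 2 gives $m^\star\le C(x+n\Lambda/d)$. In both cases,
$$m^\star\le C\big(n\sqrt{\Lambda/d}+n\Lambda/d+\Lambda\big).$$
If $\Lambda\le2\ell$, the first two terms sum to at most $2\Psi$. Otherwise $n<d$ and $\Lambda>n^2/d$, so each of them is at most $\Lambda$. This proves the upper bound.

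*Consequences.* If $n\ge d$ or $\log K\le n^2/d$, then $\Lambda\le2\ell\le2\Psi$, and the bounds match. For the last claim, note that
$$n+\Psi\asymp n+\Psi+\Lambda\asymp n+n\ell/d.$$
If $n\ge d$, then $\ell\asymp\Lambda$. If $n<d$, both $n\ell/d$ and $n\Lambda/d$ are at most $n$. ∎

**Proof of Proposition 4.** The condition on $J$ implies the hypothesis of Proposition 1 with $m=1$. Let $\widehat Z(\delta)$ be the average surrogate. The difference $\widehat Z(\delta)-Z(\delta)$ is an average of $K$ independent variables. Each is bounded in absolute value by $8^J+1$, and each has mean at most $2e^{-AJ}$ in absolute value. Hoeffding's maximal inequality gives
$$\mathbb E\max_{\delta\in\mathcal D}|\widehat Z(\delta)-Z(\delta)|\le2e^{-AJ}+(8^J+1)\sqrt{\frac{2\log(2|\mathcal D|)}K}.$$
The regret is at most twice this maximum, which proves the first claim.

For the second, take $A=1$ and the largest admissible $J$. Let $\mathcal D$ be the finite class of all rules, which contains the Bayes rule for every $G$. Average over the tasks and let $K\to\infty$. If no $J\ge1$ is admissible, the claimed bound exceeds one for large $C$. ∎

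**Proof of Proposition 5.** For part 1, take the hiding pair from part 3 of Proposition 3. There is an indicator $f$ with $F(G)\ge0.8$ and $F(G')\le0.2$. Let $\mathcal A=\{0,1\}^d$ and $\mathcal L(a,x)=a_x$. Define
$$\delta_1(x_{1:n})=f(x_{1:n},\cdot),\qquad \delta_0=1-\delta_1.$$
Then $Z(\delta_0)=1-Z(\delta_1)$. The variable $Z(\delta_1)$ has mean $F(G)$ or $F(G')$ and standard deviation at most $1/(2\sqrt K)$.

The two laws of the data are within $0.1$. Under one of the populations, the selector therefore chooses the rule with larger mean cost with probability at least $0.45$. Its expected regret is at least
$$0.6\times0.45-K^{-1/2}\ge1/4.$$

For part 2, use the populations $G_s$ from part 4 of Proposition 3. An action is a classifier $\mathbb F_q\to\mathbb F_q$, scored by zero-one loss. A rule that knows $s$ recovers the task whenever its $n$ inputs are distinct. The Bayes risk is thus at most $n(n-1)/(2q)\le0.05$.

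Now draw $s$ uniformly. It is independent of the data from all the tasks. Given those data, each task's polynomial is uniform among the polynomials of degree at most $n$ that agree with its observations. Its value at an unobserved input is therefore uniform. Every procedure has average error at least
$$(1-n/q)(1-1/q)\ge0.81,$$
so its regret exceeds $3/4$ for some $s$. ∎
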